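# Coalescing Proves Exactly the Finitary Temporal Formulas of Rank below ε₀

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coalescing divides a proof in first-order temporal logic between a first-order prover and a propositional temporal prover. We determine what the two can prove together, over linear time and given an oracle for set theory with induction. A formula whose quantifiers around temporal operators range over finite sets is provable exactly when it is valid and its ordinal rank is less than $\varepsilon_0$.

## 1 Introduction

A correctness proof for a concurrent algorithm combines reasoning about data with reasoning about time. Doligez, Kriener, Lamport, Libal and Merz [4] introduced *coalescing* to separate these tasks in the TLA⁺ Proof System. One translation hides modal subformulas from a first-order (FOL) prover. Another hides first-order subformulas from a propositional modal (ML) prover.

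Their main theorems say that both translations are sound. They also outline a proof that coalescing suffices for safety properties, given a complete prover for set theory. They leave liveness arguments based on well-founded orderings to a further prover. We know of no later completeness theorem for coalescing that goes beyond safety.

In this paper we strengthen the soundness theorems, for the linear-time logic that motivated them, to a form whose converse is true. Call a formula *finitary* if every quantifier enclosing a temporal operator ranges over a finite set, which may be a parameter. This covers the usual safety and liveness assertions about a TLA⁺ specification with arbitrary data and with fairness conditions for any finite number of processes. A valid finitary formula $\varphi$ has an ordinal rank $\operatorname{rk}(\varphi)$, which measures how long an attempt to build a counterexample can last.

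Let $\exp_0(\alpha)=\alpha$ and $\exp_{k+1}(\alpha)=\omega^{\exp_k(\alpha)}$, so that $\varepsilon_0=\sup_k\exp_k(\omega)$. We prove the following for finitary $\varphi$.

- **Soundness.** If $\varphi$ has a proof by coalescing in which $\Box$ is nested at most $d$ deep, then $\varphi$ is valid and $\operatorname{rk}(\varphi)<\exp_d(\omega)$. The proof may use arbitrary intermediate formulas, and the FOL prover may make every inference that is correct for the data structure. The bound is optimal for each $d\ge1$.
- **Completeness.** If $\operatorname{rk}(\varphi)<\varepsilon_0$, then $\varphi$ has a proof by coalescing. The FOL prover needs only the true sentences of set theory and induction over $\mathbb N$ for coalesced formulas.

The invariance assertions to which [4] reduces safety have rank $0$. Our results also show that coalescing can simulate the temporal rule for a definable well-founded relation exactly when the relation has height less than $\varepsilon_0$.

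**Outline of this Paper.** Section 2 gives an example and discusses earlier work. Sections 3 and 4 define derivations and ranks. Sections 5 and 6 prove soundness and completeness. Section 7 applies them to liveness proofs, and Section 8 lists what remains open.

## 2 Motivation

### 2.1 A Sample Liveness Proof

Let $<$ be the ordering of ordinals, and consider the termination property
$$D_\lambda\ \triangleq\ v<\lambda\Rightarrow\neg\Box(v'<v).$$
The obvious proof assumes $\Box(v'<v)$ and shows $\Box(v\neq\alpha)$ by induction on $\alpha$. The induction hypothesis is $\forall\beta<\alpha:\Box(v\ne\beta)$, but the temporal step needs $\Box\forall\beta<\alpha:v\ne\beta$. Passing from one to the other uses the Barcan formula
$$(\forall x:\Box\psi)\Rightarrow\Box\forall x:\psi.\tag{1}$$
Neither prover sees both the quantifier and the modality in (1).

There are two ways around this. For a finite range of $x$, the exchange follows by induction on the size of the range. Also, once a quantified formula has been proved, the ML prover can put a $\Box$ in front of it. We will see that alternating these devices proves $D_\lambda$ for every $\lambda<\varepsilon_0$, and that coalescing cannot prove $D_{\varepsilon_0}$.

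### 2.2 Well-Founded Descent in Temporal Logic

The relative completeness results of Manna and Pnueli [11] and Lamport [8] take well-founded descent as a primitive temporal rule. Vardi [13] and, recently, Lotan, Elad, Padon and Shoham [10] reduce temporal properties to rankings and justify the descent outside the assertion logic. Konnov, Kuppe and Merz [7] mention library lemmas for well-founded induction in TLA⁺ liveness proofs. We ask how much descent can be derived when the two provers communicate only through coalescing.

Abadi [1] compares effective temporal proof systems with classical ones, and finds one as strong as Peano arithmetic. Our bound has a different source. It persists with a perfect oracle for set theory, and it disappears when (1) is added.

We borrow several techniques. The rank combines the usual tableau [9] with the ordinal measures used for nondeterminism and fairness [2, 13]. Lemma 10 is a modal form of Gentzen's proof of transfinite induction [5]. Lemma 5 is a variant of the partition arguments for large finite sets of Ketonen and Solovay [6] and of Avigad and Sommer [3]. Using finite homogeneous sets in place of infinity goes back to Paris and Harrington [12].

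## 3 First-Order Temporal Logic

### 3.1 Syntax and semantics

Fix a regular uncountable cardinal $\kappa$, and let $A$ consist of the sets hereditarily of size less than $\kappa$. Every countable subset of $A$ belongs to $A$, and for inaccessible $\kappa$ it is a model of ZFC. The structure $\mathfrak A$ has universe $A$ and interprets $\in$ and any other rigid symbols. We assume it has a symbol for each function and relation definable in it without parameters.

Terms are built from rigid variables $x$, flexible variables $v$, primed variables $v'$, and function symbols. Formulas are given by
$$\psi\ ::=\ \text{atomic formula}\mid\mathrm{FALSE}\mid\psi\Rightarrow\psi\mid\forall x:\psi\mid\bigcirc\psi\mid\Box\psi .$$
Other connectives, $\Diamond$, and defined operators are abbreviations. We identify formulas that differ only in the names of bound variables.

An *action* is a formula without $\bigcirc$ or $\Box$. A *state predicate* $P$ is an action without primes, and $P'$ is the result of priming its flexible variables. A term or action is *rigid* if it contains no flexible variable, primed or not. The *depth* of a formula is its maximal nesting of $\Box$.

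Formulas are evaluated as usual at positions of infinite sequences of states, where a state assigns elements of $A$ to the flexible variables. Both $v'$ and $\bigcirc$ refer to the next position. A formula is *valid* if it holds for all sequences, positions and values of the rigid variables.

### 3.2 Derivations by coalescing

We use the two translations of [4].

The formula $\psi_{FOL}$ is obtained by replacing each outermost subformula $\chi$ beginning with $\bigcirc$ or $\Box$ by $\boxed{\lambda\vec z:\chi}(\vec z)$. Here $\vec z$ lists, in the order of their binders, the free variables of $\chi$ that are bound further out. The box is a fresh predicate symbol, identified up to $\alpha$-equivalence. The variables $v$ and $v'$ become unrelated first-order variables.

The formula $\psi_{ML}$ is obtained by replacing each outermost atomic or quantified subformula $\chi$ by a propositional atom $\boxed\chi$. The set $\mathcal H$ consists of the formulas $\boxed\chi\Rightarrow\Box\boxed\chi$ for rigid $\chi$.

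A *derivation* is a finite sequence of formulas, each justified by one of the following rules, where $\Gamma$ is a set of earlier lines.

- **FOL.** Infer $\psi$ if $\psi_{FOL}$ follows from $\Gamma_{FOL}$.
- **ML.** Infer $\psi$ if $\psi_{ML}$ holds at all positions of every propositional linear-time model in which $\Gamma_{ML}$ and $\mathcal H$ hold at all positions.
- **NEW.** Infer $\forall x:\psi$ from $\psi$.
- **PRIME.** Infer $\bigcirc P\equiv P'$ for a state predicate $P$.

The last two rules express the introduction of a fresh constant and the distribution of primes, both used in [4]. The depth of a derivation is the greatest depth of its lines.

We give "follows" two meanings. In a *weak* derivation it means first-order consequence, using the sentences true in $\mathfrak A$ and the induction axioms over $\mathbb N$ for formulas that may contain the fresh symbols. In a *strong* derivation it means preservation of truth in every expansion of $\mathfrak A$ by the fresh symbols, under every valuation. Weak derivations are strong. Strong derivations may also use, for example, separation and well-founded induction for coalesced formulas.

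**Lemma 1.** *Let $\theta$ be a rigid formula and $t$ a rigid term in which $x$ does not occur. Each of the following has a weak derivation no deeper than itself:*

1. $\theta\Rightarrow\Box\theta$;
2. $x=t\Rightarrow(\psi\equiv\psi[t/x])$;
3. $(\forall x:\psi)\Rightarrow\psi[t/x]$;
4. $(\forall x:\chi\Rightarrow\psi)\Rightarrow(\chi\Rightarrow\forall x:\psi)$, *for $x$ not free in $\chi$;*
5. $(\forall n\in\mathbb N:(\forall m<n:\psi[m/n])\Rightarrow\psi)\Rightarrow\forall n\in\mathbb N:\psi$, *for fresh $m$.*

**Proof.** For item 1, FOL gives $\theta\equiv\forall z:\theta$ with $z$ fresh, and $\mathcal H$ applies to the right-hand side.

Item 2 is proved by induction on $\psi$. Atoms and implications use FOL. Modalities use ML and the rigidity of $x=t$. For $\forall z:\chi$, apply NEW to the induction hypothesis and then use FOL. The formulas $\chi$ and $\chi[t/x]$ are translated under the same binder in the premise and the conclusion.

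For item 3, apply NEW to item 2 and use FOL, noting that the translation of $\psi[t/x]$ is unaffected by the binder for $x$. Items 4 and 5 are single FOL steps. ∎

We may therefore use ordinary quantifier reasoning and induction over $\mathbb N$ without increasing depth, provided that we substitute only rigid terms into modal formulas. We call this *first-order reasoning*. By item 1, ML steps may treat every rigid formula as constant in time.

## 4 Ranking Temporal Formulas

For a rigid variable $y$ other than $x$, write $\forall x\in_{\rm fin}y:\psi$ for $\forall x:(y\text{ is finite}\land x\in y)\Rightarrow\psi$. A formula is *finitary* if it is built from actions using $\Rightarrow$, $\Box$ and these quantifiers. Quantifiers inside actions are unrestricted. Free rigid variables, called *parameters*, play the role of unrestricted outer universal quantifiers.

Fix a finitary $\varphi$ and values $\vec a$ for its parameters. Unfold $\varphi(\vec a)$ into a finite tree, whose vertices we call *parts*. Actions are leaves, an implication has two children, and $\Box\psi$ has its *body* $\psi$ as its child. A part $\forall x\in_{\rm fin}b:\psi$ has a child $\psi[c/x]$ for each $c\in b$ if $b$ is finite, and no children otherwise. Let $B$ be the set of parts beginning with $\Box$.

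A *node* is a pair $(s,\tau)$, where $s$ gives values to the flexible variables of $\varphi$ and $\tau\subseteq B$. Two nodes $u=(s,\tau)$ and $w=(s_1,\tau_1)$ give every part a truth value. Actions are evaluated in $(s,s_1)$, a part $i\in B$ is true iff $i\in\tau$, and implications and quantifiers are evaluated classically.

There is an *edge* $u\to w$ if, for all $i\in B$,
$$i\in\tau\quad\text{iff}\quad\text{the body of }i\text{ is true and }i\in\tau_1.$$
The edge *settles* $i$ if $i$ is true or its body is false. It is *refuting* if $\varphi(\vec a)$ is false. A *round* is a nonempty finite path on which every $i\in B$ is settled. We write $w\prec u$ if a round leads from $u$ to $w$. An *entry node* is the end of a round whose first edge is refuting.

**Definition 2 (Rank).** Put $r(u)=\infty$ if an infinite $\prec$-descending chain starts at $u$, and $r(u)=\sup\{r(w)+1:w\prec u\}$ otherwise. The *rank* $\operatorname{rk}(\varphi)$ is the supremum of $r(u)+1$ over all $\vec a$ and all entry nodes $u$. Here $\infty+1=\infty$ exceeds every ordinal.

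The next lemma is the standard correctness argument for tableaux.

**Lemma 3.** *Let $t_0,t_1,\dots$ assign truth values to a subformula-closed set of propositional temporal formulas, respecting the Boolean connectives. Suppose that*
$$t_n(\bigcirc\psi)=t_{n+1}(\psi),\qquad t_n(\Box\psi)=t_n(\psi)\land t_{n+1}(\Box\psi),\tag{2}$$
*and that for each $\Box\psi$ in the set, infinitely many $t_n$ make $\Box\psi$ true or $\psi$ false. Then the $t_n$ are the truth values in the model determined by their values on atoms.*

**Proof.** Use induction on formulas. If $t_n(\Box\psi)$ is true, then $\psi$ holds from $n$ on by (2). If it is false and $\psi$ holds from $n$ on, then by (2) it stays false, contrary to the last hypothesis. The other cases are immediate. ∎

**Lemma 4.** *A finitary formula is valid iff its rank is not $\infty$.*

**Proof.** Label each position of a counterexample with the parts in $B$ that hold there. This gives an infinite path that starts with a refuting edge and settles every $i$ infinitely often, so it can be cut into rounds. Conversely, rank $\infty$ gives such a path. The proof of Lemma 3, with finite quantifiers read as conjunctions, shows that its states form a counterexample. ∎

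For example, in $Init\land\Box[Next]_v\Rightarrow\Box Inv$, a round starting with a refuting edge contains a reachable state that violates $Inv$. A valid invariance assertion therefore has rank $0$. For $D_\lambda$ with $\lambda$ a limit ordinal, the entry nodes are the $(\beta,B)$ with $\beta<\lambda$, and $r(\beta,B)=\beta$. Hence $\operatorname{rk}(D_\lambda)=\lambda$.

## 5 Soundness with an Ordinal Bound

From a formula of large rank we build a family of first-order structures that imitates a counterexample. FOL steps will be correct in each structure. Each ML step will be checked on a periodic sequence of the structures.

### 5.1 Small sequences

A *coloring* of a sequence $(n_1,\dots,n_m)$ of natural numbers assigns to indices $i<j$ a number $c(i,j)\in\{0,\dots,n_i\}$ that is nondecreasing in $j$. A set $M$ of indices is *homogeneous* if $c(i,j)=c(i,l)$ for all $i<j<l$ in $M$.

Fix $K\in\mathbb N$. A sequence is *$0$-small* if its length is at most $K$. It is *$(k+1)$-small* if it has a coloring, called a *witness*, such that $(n_i)_{i\in M}$ is $k$-small for every homogeneous $M$. The empty sequence $\langle\rangle$ is $k$-small, as is every prefix of a $k$-small sequence.

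**Lemma 5.** *There is a map $h_k$ from $k$-small sequences to ordinals that strictly decreases under proper extension and satisfies $h_k(\langle\rangle)=\exp_k(K)$.*

**Proof.** Let $h_0$ be $K$ minus the length. Suppose $h_k$ is given, and let $c$ witness that $(n_1,\dots,n_m)$ is $(k+1)$-small, with $m\ge1$. Put $c(i,i)=-1$.

We define homogeneous sets $I_j$ with maximum $j$, starting from $I_1=\{1\}$. If $I_j=\{i_1<\dots<i_l\}$, let $t$ be least such that $c(i_t,j+1)>c(i_t,j)$. It exists because $t=l$ qualifies. Put $I_{j+1}=\{i_1,\dots,i_t,j+1\}$, which is homogeneous by the minimality of $t$.

For $I_j$ as above, the ordinals $\alpha_s=h_k(n_{i_1},\dots,n_{i_s})$ are defined and satisfy $\exp_k(K)>\alpha_1>\dots>\alpha_l$. Hence
$$o_j(c)\ =\ \sum_{s=1}^{l}\omega^{\alpha_s}\cdot\bigl(n_{i_s}-c(i_s,j)\bigr)\ <\ \exp_{k+1}(K).$$
In passing to $o_{j+1}(c)$, the first $t-1$ terms are unchanged and the $t$-th coefficient decreases. The remaining terms are replaced by one term smaller than $\omega^{\alpha_t}$. Thus $o_{j+1}(c)<o_j(c)$.

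Let $h_{k+1}(n_1,\dots,n_m)$ be the maximum of $o_m(c)$ over the finitely many witnesses, and let $h_{k+1}(\langle\rangle)=\exp_{k+1}(K)$. A witness restricts to a witness for each prefix, with the same values $o_j$. So $h_{k+1}$ strictly decreases under proper extension. ∎

### 5.2 Plays and points

Fix $d\le K$ and a finitary $\varphi$ of depth at most $d$ with $\operatorname{rk}(\varphi)\ge\exp_d(\omega)$. In this section, a *sentence* is a formula of depth at most $d$ without free rigid variables. It may contain flexible variables and names for elements of $A$.

A sequence $\sigma=(\Phi_1,\dots,\Phi_m)$ of finite sets of sentences is an *incomplete play* if $(|\Phi_1|,\dots,|\Phi_m|)$ is $d$-small. A one-step extension of an incomplete play that is not itself incomplete is a *complete play*. Put $g(\sigma)=h_d(|\Phi_1|,\dots,|\Phi_m|)+1$ for incomplete plays and $g(\sigma)=0$ for complete ones. Then $g$ strictly decreases under extension.

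We have $g(\langle\rangle)=\exp_d(K)+1<\operatorname{rk}(\varphi)$. We can therefore choose parameter values $\vec a$ and, by recursion on length, a round $\rho_\sigma$ for each play $\sigma$, so that:

- $\rho_{\langle\rangle}$ starts with a refuting edge;
- $\rho_{\sigma\Phi}$ starts where $\rho_\sigma$ ends;
- $\rho_\sigma$ ends in a node $u$ with $r(u)\ge g(\sigma)$.

A *point* consists of a play $\sigma$ and the position of an edge in $\rho_\sigma$. Its *stage* is the length of $\sigma$. The points *on* a complete play $\pi$ are those belonging to its prefixes, including $\pi$ itself. They form a finite path, and $q^+$ denotes the successor of $q$ on it. Let $p_0$ be the first point of $\rho_{\langle\rangle}$.

Choose an ultrafilter $U$ on the finite sets of sentences that contains $\{\Psi:\Psi\supseteq\Phi\}$ for each $\Phi$. By recursion on $g(\sigma)$, define ultrafilters $U_\sigma$ on the complete plays. If $\sigma$ is complete, $U_\sigma$ is principal at $\sigma$. Otherwise,
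$$Y\in U_\sigma\quad\text{iff}\quad\{\Phi:Y\in U_{\sigma\Phi}\}\in U .$$
For a point $p$ belonging to $\sigma$, "almost all $\pi$ through $p$" refers to $U_\sigma$.

If $Y_\zeta\in U_\zeta$ for every play $\zeta$, then
$$Z_\sigma=\{\pi\supseteq\sigma:\ \pi\in Y_\zeta\text{ whenever }\sigma\subseteq\zeta\subseteq\pi\}\ \in\ U_\sigma,\tag{3}$$
where $\subseteq$ is the prefix order. This follows by induction on $g(\sigma)$, since $Z_\sigma=Y_\sigma\cap\bigcup_\Phi Z_{\sigma\Phi}$ for incomplete $\sigma$.

### 5.3 Truth at a point

For $k=0,\dots,d$ in turn, we first define a set $M_k(\pi)$ for each complete play $\pi=(\Phi_1,\dots,\Phi_m)$, such that $(|\Phi_i|)_{i\in M_k(\pi)}$ is not $(d-k)$-small. We then define $p\Vdash\chi$ for all points $p$ and sentences $\chi$ of depth $k$.

Let $M_0(\pi)=\{1,\dots,m\}$. For $k\ge1$, let $c_k(i,j)$ count the sentences $\Box\psi\in\Phi_i$ of depth $k$ such that $q\nVdash\psi$ for some $q$ on $\pi$ with stage in $[i,j)$. This colors the subsequence indexed by $M_{k-1}(\pi)$. That subsequence is not $(d-k+1)$-small, so we can choose a homogeneous $M_k(\pi)\subseteq M_{k-1}(\pi)$ as required. In particular, $|M_d(\pi)|>K$.

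For sentences of depth $k$, we define $\Vdash$ by recursion on the number of logical symbols.

- Atomic sentences are evaluated in the two states of the edge at $p$. Flexible variables that do not occur in $\varphi$ get a fixed value.
- FALSE, $\Rightarrow$ and $\forall$ are classical, with $\forall$ ranging over $A$.
- $p\Vdash\bigcirc\psi$ iff, for almost all $\pi$ through $p$, the point $p^+$ exists and $p^+\Vdash\psi$.
- $p\Vdash\Box\psi$ iff, for almost all $\pi$ through $p$, we have $q\Vdash\psi$ for every $q\ge p$ on $\pi$ of stage less than $\max M_k(\pi)$.

For $j\le K$, a point $p$ is *$j$-good* if, for almost all $\pi$ through $p$, at least $j$ elements of $M_d(\pi)$ exceed the stage of $p$. The point $p_0$ is $K$-good.

**Lemma 6.** *For every point $p$ and finite set $\Phi$ of sentences, there is a complete play $\pi$ through $p$ with the following properties. Let $m_1<\dots<m_n$ be the elements of $M_d(\pi)$ exceeding the stage of $p$, and let $q_t$ be the first point of stage $m_t$ on $\pi$.*

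(a) *A point $q\ge p$ on $\pi$ is $j$-good iff at least $j$ of the $m_t$ exceed its stage.*

(b) *For the modal sentences in $\Phi$, the relation $\Vdash$ satisfies (2) between $q$ and $q^+$ whenever $p\le q<q_n$.*

(c) *If $\Box\psi\in\Phi$, $t<n$ and $q_t\nVdash\Box\psi$, then $q\nVdash\psi$ for some $q\in[q_t,q_{t+1})$.*

**Proof.** A play $\zeta$ has finitely many points. For each of them, finitely many conditions on $\pi$ occur in the definitions of goodness and of $\Vdash$ for the modal sentences in $\Phi$. Let $Y_\zeta$ consist of the $\pi\supseteq\zeta$ that satisfy exactly those of these conditions that hold $U_\zeta$-almost everywhere. If $\zeta$ is incomplete, require also that the next entry of $\pi$ include $\Phi$. Then $Y_\zeta\in U_\zeta$. Using (3), choose $\pi\in Z_\sigma$, where $\sigma$ is the play of $p$.

Property (a) and the $\bigcirc$ case of (b) are immediate. Let $\Box\psi\in\Phi$ have depth $k$, and put $z=\max M_k(\pi)$, so that $z\ge m_n$. For every $q\ge p$ on $\pi$, we have $q\Vdash\Box\psi$ iff $\psi$ holds at all points of $\pi$ from $q$ on whose stage is less than $z$. This gives (b).

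For (c), the indices $m_t<m_{t+1}\le z$ lie in $M_k(\pi)$, so $c_k(m_t,m_{t+1})=c_k(m_t,z)$. The set counted on the left is contained in the set counted on the right, so the two sets are equal. Since $\Box\psi\in\Phi_{m_t}$ and $q_t\nVdash\Box\psi$, this sentence is counted on the right. Hence it is counted on the left. ∎

**Lemma 7.** $p_0\nVdash\varphi(\vec a)$.

**Proof.** Apply Lemma 6 to $p_0$ and the set of sentences occurring as parts of $\varphi(\vec a)$. Here $n>K\ge d$. We show by induction on parts that, for a part of depth $k$ and a point $q\le q_{n-k}$, the value given by $\Vdash$ equals the value given by the edge at $q$.

Only a part $\Box\psi$ needs an argument. Put $t=n-k$. By induction the two values of $\psi$ agree up to $q_{t+1}$. Both valuations satisfy (2) there. Each makes $\Box\psi$ true or $\psi$ false somewhere in $[q_t,q_{t+1})$: for $\Vdash$ this is (c), and for the edges it holds because the interval contains a round. Under either valuation, therefore, $\Box\psi$ is true at $q\le q_t$ iff $\psi$ is true throughout $[q,q_{t+1})$.

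The lemma follows because the edge at $p_0$ is refuting. ∎

### 5.4 Soundness of derivations

**Theorem 8.** *If a finitary formula $\varphi$ has a strong derivation of depth $d$, then $\operatorname{rk}(\varphi)<\exp_d(\omega)$. In particular, $\varphi$ is valid.*

**Proof.** Let the derivation be $\psi_1,\dots,\psi_N=\varphi$, with $\ell$ occurrences of subformulas in all. Put $L=2^\ell+1$ and $K=NL$, so that $d\le K$. Suppose that $\operatorname{rk}(\varphi)\ge\exp_d(\omega)$ and carry out the construction above. Write $\psi\xi$ for the instance of $\psi$ under a valuation $\xi$ of the rigid variables.

We prove by induction on $j$ that $p\Vdash\psi_j\xi$ for every $jL$-good point $p$ and every $\xi$. For $j=N$ this contradicts Lemma 7.

*NEW.* This is immediate from the clause for $\forall$.

*PRIME.* Since $p$ is $1$-good, its play is incomplete. So $p^+$ exists on every complete play through $p$, and its edge starts in the state where the edge at $p$ ends.

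*FOL.* Expand $\mathfrak A$ by making $\boxed{\lambda\vec z:\chi}$ true of $\vec b$ iff $p\Vdash\chi[\vec b/\vec z]\xi$. This respects $\alpha$-equivalence. Give $v$ and $v'$ their values at $p$. For each line $\psi$, the formula $\psi_{FOL}$ is then true under $\xi$ iff $p\Vdash\psi\xi$. The premises hold at $p$ by induction, so the conclusion does too.

*ML.* Let $\Phi$ consist of the $\xi$-instances of those subformulas of the premises and conclusion that are not inside a quantifier. Then $|\Phi|\le\ell$. Apply Lemma 6 to $p$ and $\Phi$. By (a), $n\ge jL$. By the pigeonhole principle, two points $q_t,q_l$ with $t<l\le L$ agree on all of $\Phi$.

Consider the infinite sequence that runs through $[p,q_l)$ and then repeats $[q_t,q_l)$ forever. By (b) and the agreement of $q_t$ with $q_l$, its truth values satisfy (2). By (c), they satisfy the remaining hypothesis of Lemma 3. They are therefore the truth values in a propositional linear-time model.

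This model satisfies $\mathcal H$, since a rigid sentence has the same value at all points. By (a), all its points are $(j-1)L$-good, so the premises hold at all its positions. Hence the conclusion holds at its first position, which is $p$. ∎

## 6 Completeness below ε₀

All derivations in this section are weak. The variables $\alpha,\beta,\gamma,\delta,\eta$ range over ordinals below $\varepsilon_0$, and we omit the rigid hypotheses that say so.

### 6.1 Following the tableau

Let $\varphi$ be finitary of depth $e\ge1$, and let $\vec v$ be the tuple of its flexible variables. List the occurrences of $\Box$-subformulas in $\varphi$ as $\Box\chi_1,\Box\chi_2,\dots$, and let $\vec y_j$ be the variables bound above $\Box\chi_j$. We code a part in $B$ by $\langle j,\vec b\rangle$, where $\vec b$ gives the values of $\vec y_j$.

The set $B$, edges, rounds, $\prec$ and entry nodes are then definable by rigid formulas in the parameters of $\varphi$. So is the relation $r(u)=\alpha$. Indeed, $r(u)\ge\alpha$ iff $(u,\alpha)$ belongs to a countable set $X$ of pairs with the following property: whenever $(w,\beta)\in X$ and $\gamma<\beta$, there is a $w_1\prec w$ with $(w_1,\gamma)\in X$. One direction is an induction on $\beta$. The other follows by repeatedly choosing witnesses, since $\alpha$ is countable. Every such $X$ belongs to $A$.

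Define
$$\begin{aligned}
Q(i)&\ \triangleq\ \textstyle\bigvee_j\exists\vec y_j:\ i=\langle j,\vec y_j\rangle\land\chi_j,\\
C(\tau)&\ \triangleq\ \tau\subseteq B\land\forall i\in B:(i\in\tau\equiv\Box Q(i)),\\
At(u)&\ \triangleq\ \exists\tau:\ u=(\vec v,\tau)\land C(\tau).
\end{aligned}$$
Thus $Q(i)$ says that the body of $i$ holds, and $At(u)$ says that $u$ is the current node. The formula $At(u)$ has depth $e$.

**Lemma 9.** *The following have derivations of depth at most $e+1$:*
$$At(u)\Rightarrow\Diamond\exists w:\ w\prec u\land At(w),\tag{4}$$
$$\neg\varphi\Rightarrow\Diamond\exists w:\ w\text{ is an entry node}\land At(w).\tag{5}$$

**Proof.** *Current and next labels.* Induction on the size of $X\subseteq B$ gives
$$\exists\tau\subseteq X:\forall i\in X:(i\in\tau\equiv\Box Q(i)).$$
Hence we derive $\exists\tau:C(\tau)$ and $\exists u:At(u)$.

Induction on the size of a finite set $Y$ also gives
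$$\bigcirc(\exists\tau\in Y:C(\tau))\Rightarrow\exists\tau\in Y:\bigcirc C(\tau).$$
For empty $Y$, first-order reasoning refutes the formula under $\bigcirc$, and ML concludes. For $Y\cup\{z\}$, first-order reasoning splits that formula into two disjuncts, and ML distributes $\bigcirc$ over them. Taking $Y$ to be the power set of $B$, we obtain $\exists\tau_1\subseteq B:\bigcirc C(\tau_1)$.

*One edge.* First-order reasoning gives $Q(\langle j,\vec y_j\rangle)\equiv\chi_j$, and ML then gives $\Box Q(\langle j,\vec y_j\rangle)\equiv\Box\chi_j$. By induction on the subformulas of $\varphi$, it follows that $C(\tau)$ derivably implies that $\varphi$ and each $Q(i)$ with $i\in B$ have the values computed from $\vec v,\vec v\,',\tau$ in Section 4.

From $C(\tau)\land i\in B\Rightarrow(i\in\tau\equiv\Box Q(i))$ and its copy for $\tau_1$, ML gives
$$C(\tau)\land\bigcirc C(\tau_1)\land i\in B\ \Rightarrow\ \bigl(i\in\tau\equiv(Q(i)\land i\in\tau_1)\bigr).$$
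This is the edge condition. FOL provides a rigid $s_1$ equal to $\vec v\,'$, and PRIME turns that equation into $\bigcirc(s_1=\vec v)$. Taking $w=(s_1,\tau_1)$, we have derived that $At(u)$ implies the existence of a $w$ such that
$$\begin{gathered}
u\to w,\qquad\bigcirc At(w),\qquad(u\to w\text{ is refuting})\equiv\neg\varphi,\\
\forall i\in B:\ (u\to w\text{ settles }i)\equiv(Q(i)\Rightarrow\Box Q(i)).
\end{gathered}\tag{6}$$

*One round.* Let the rigid formula $P_X(w)$ say that some nonempty path from $u$ to $w$ settles every member of $X$. Put $S_X\triangleq\exists w:P_X(w)\land At(w)$. By rigidity, ML gives $P_X(w)\land\bigcirc At(w)\Rightarrow\bigcirc S_X$. Applying (6) at the current node, we obtain
$$At(u)\Rightarrow\bigcirc S_\emptyset,\qquad S_X\Rightarrow\bigcirc S_X,$$
$$i\in B\land S_X\land(Q(i)\Rightarrow\Box Q(i))\Rightarrow\bigcirc S_{X\cup\{i\}}.$$
Since $\Diamond(q\Rightarrow\Box q)$ is valid in propositional temporal logic, ML yields
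$$i\in B\land\Diamond S_X\Rightarrow\Diamond S_{X\cup\{i\}}.$$
Induction on the size of $X$ gives $\Diamond S_\emptyset\Rightarrow\Diamond S_B$, and (4) follows.

For (5), let $P_X$ refer instead to paths whose first edge is refuting. Then (6) and $\exists u:At(u)$ give $\neg\varphi\Rightarrow\bigcirc S_\emptyset$, and the rest is unchanged. ∎

### 6.2 Transfinite induction without the Barcan formula

For a formula $F(\alpha)$, put $F^*(\alpha)\triangleq\Box\forall\beta<\alpha:F(\beta)$.

**Lemma 10.** *Let $H$ be TRUE, or $\Box\theta$ for an action $\theta$ without free rigid variables. Let $F$ have depth at most $e$, where $e\ge0$, and suppose that*
$$H\land F^*(\alpha)\Rightarrow F(\alpha)\tag{7}$$
*has a derivation of depth at most $e+1$. Then, for all $k\ge1$ and $n\in\mathbb N$, the formula $H\Rightarrow F^*(\exp_k(n))$ has a derivation of depth at most $e+k$.*

**Proof.** We leave the hypothesis $H$ implicit. It can be carried through ML steps because $H$ implies $\Box H$ in propositional temporal logic.

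FOL and ML give $F^*(0)$. Reflexivity of $\Box$ and (7) give $F^*(\gamma)\Rightarrow\forall\beta\le\gamma:F(\beta)$. Define
$$J(\delta)\ \triangleq\ \forall\gamma:\ F^*(\gamma)\Rightarrow F^*(\gamma+\omega^\delta),$$
which has depth at most $e+1$. Induction over $\mathbb N$ gives
$$J(\eta)\land F^*(\gamma)\Rightarrow\forall m\in\mathbb N:F^*(\gamma+\omega^\eta\cdot m).$$
Every $\beta<\gamma+\omega^\delta$ is at most $\gamma$, or at most $\gamma+\omega^\eta\cdot m$ for some $\eta<\delta$ and $m\in\mathbb N$. First-order reasoning therefore gives, in depth at most $e+1$,
$$(\forall\eta<\delta:J(\eta))\land F^*(\gamma)\ \Rightarrow\ \forall\beta<\gamma+\omega^\delta:F(\beta).\tag{8}$$

We now use induction on $k$, for all $F$ and $e$ at once.

For $k=1$, we derive $J(0),J(1),\dots,J(n)$ in turn. Once $\forall\eta<j:J(\eta)$ is derived, (8) and ML give $F^*(\gamma)\Rightarrow F^*(\gamma+\omega^j)$, because $F^*(\gamma)$ persists in time. NEW gives $J(j)$. Taking $\gamma=0$ in $J(n)$ yields $F^*(\omega^n)$.

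For the step from $k$ to $k+1$, note that ML can infer $\Box a\land\Box b\Rightarrow\Box c$ from $a\land\Box b\Rightarrow c$. Applied to (8), this gives
$$J^*(\delta)\land F^*(\gamma)\Rightarrow F^*(\gamma+\omega^\delta).$$
Hence $J^*(\delta)\Rightarrow J(\delta)$ is derivable in depth at most $e+2$. The induction hypothesis for $J$ gives $J^*(\exp_k(n))$ in depth at most $e+1+k$. We obtain $J(\exp_k(n))$ and take $\gamma=0$. ∎

### 6.3 Completeness of derivations

**Theorem 11.** *Let $\varphi$ be finitary of depth $e$, and let $k\ge1$. If $\operatorname{rk}(\varphi)<\exp_k(\omega)$, then $\varphi$ has a weak derivation of depth at most $e+k$.*

**Proof.** If $e=0$, then $\varphi$ is a valid action by Lemma 4, and one FOL step suffices. Otherwise choose $n$ such that $\operatorname{rk}(\varphi)\le\lambda=\exp_k(n)$, and put
$$F(\alpha)\ \triangleq\ \forall u:\ r(u)=\alpha\Rightarrow\neg At(u).$$
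First-order reasoning gives
$$r(u)=\alpha\land(\forall\beta<\alpha:F(\beta))\ \Rightarrow\ \neg\exists w:\ w\prec u\land At(w).$$
From this, (4) and the rigidity of $r(u)=\alpha$, ML infers $r(u)=\alpha\land F^*(\alpha)\Rightarrow\neg At(u)$. Generalizing over $u$ gives (7) with $H=\mathrm{TRUE}$. Lemma 10 now gives $F^*(\lambda)$.

It is true in $\mathfrak A$ that, for all parameter values, every entry node $w$ has $r(w)<\lambda$. So $\forall\beta<\lambda:F(\beta)$ derivably contradicts the formula under $\Diamond$ in (5). One ML step yields $\varphi$. ∎

Theorems 8 and 11 together give our main result.

**Theorem 12.** *For a finitary formula $\varphi$, the following are equivalent.*

1. *$\varphi$ has a weak derivation.*
2. *$\varphi$ has a strong derivation.*
3. *$\varphi$ is valid and $\operatorname{rk}(\varphi)<\varepsilon_0$.*

## 7 Proving Liveness Properties by Coalescing

The formulas of Section 2 show that the bound in Theorem 8 cannot be lowered for any $d\ge1$.

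**Corollary 13.** *For $k,n\ge1$, the formula $D_{\exp_k(n)}$ has a weak derivation of depth $k$ and no strong derivation of smaller depth. The valid formula $D_{\varepsilon_0}$ has no strong derivation.*

**Proof.** Take $H\triangleq\Box(v'<v)$ and $F(\alpha)\triangleq v\ne\alpha$. FOL proves
$$v=\alpha\land v'<v\Rightarrow\neg(\forall\beta<\alpha:v\ne\beta)'.$$
PRIME and ML give (7) in depth $1$. Lemma 10 with $e=0$ gives $H\Rightarrow F^*(\exp_k(n))$, from which $D_{\exp_k(n)}$ follows. The negative claims follow from Theorem 8, since $\exp_k(n)\ge\exp_{k-1}(\omega)$. ∎

Let $\lhd$ be a well-founded relation definable in $\mathfrak A$ without parameters. Write $|x|$ for the ordinal rank of $x$ under $\lhd$, and call $\sup_x(|x|+1)$ its *height*. Liveness proofs use the rule
$$\frac{R(x)\Rightarrow\Diamond\bigl(G\lor\exists y\lhd x:R(y)\bigr)}{R(x)\Rightarrow\Diamond G}\tag{9}$$
where $x$ is not free in $G$.

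**Corollary 14.** *If $\lhd$ has height less than $\varepsilon_0$, the weakly derivable formulas are closed under (9), for arbitrary formulas $R$ and $G$. Otherwise, some instance of (9) has a weakly derivable premise and a conclusion with no strong derivation.*

**Proof.** In the first case, $|x|=\alpha$ is definable as in Section 6.1. Put
$$F(\alpha)\ \triangleq\ \forall x:\ |x|=\alpha\land R(x)\Rightarrow\Diamond G.$$
First-order reasoning gives
$$|x|=\alpha\land(\forall\beta<\alpha:F(\beta))\land(\exists y\lhd x:R(y))\Rightarrow\Diamond G.$$
From this and the premise, ML and generalization over $x$ give (7) with $H=\mathrm{TRUE}$. Lemma 10, applied with $e$ large enough and with $\exp_k(n)$ at least the height, gives the conclusion.

In the second case, take $R(x)\triangleq v=x\land\Box(v'\lhd v)$ and $G\triangleq\mathrm{FALSE}$. First-order reasoning gives $v=x\land v'\lhd v\Rightarrow(v\lhd x)'$ and $v\lhd x\land\Box(v'\lhd v)\Rightarrow\exists y\lhd x:R(y)$. The premise follows by PRIME and ML. The conclusion would yield $\neg\Box(v'\lhd v)$. For this formula, $(y,B)$ is an entry node of rank $|y|$ whenever $y\lhd x$ for some $x$. Its rank is therefore at least $\varepsilon_0$, and Theorem 8 applies. ∎

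Thus no further temporal rule is needed for descent on natural numbers, on lexicographically ordered $k$-tuples of them, or on finite multisets of them. These have heights $\omega$, $\omega^k$ and $\omega^\omega$.

The history variables used for safety in [4] do not remove the limit. Suppose we replace $\varphi$ by
$$h=f(\vec v)\land\Box\bigl(h'=f_1(h,\vec v,\vec v\,')\bigr)\Rightarrow\varphi$$
with $h$ fresh. Every round for $\varphi$ lifts, from any value of $h$, to a round on which the new $\Box$-part is always true. A refuting first edge stays refuting if we start with $h=f(\vec v)$. So the rank does not decrease. The Barcan formula, on the other hand, does remove the limit.

**Corollary 15.** *If the instances of (1) are added as axioms, every valid finitary formula has a strong derivation. Hence some instance of (1) has no strong derivation.*

**Proof.** Let $\varphi$ be valid and finitary. We may assume that its depth is at least $1$. Put $G(u)\triangleq\Box\neg At(u)$. By rigidity of $\prec$, the formula $\forall w\prec u:G(w)$ implies $\forall w:\Box(w\prec u\Rightarrow\neg At(w))$. By (1) and (4), it then implies $G(u)$.

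The entry nodes are closed downward under $\prec$, and $\prec$ is well-founded on them by Lemma 4. A strong FOL step therefore proves $G(u)$ for all entry nodes $u$. So no entry node satisfies $At$, and (5) and ML give $\varphi$. The last claim follows from Corollary 13. ∎

## 8 Conclusion

For finitary formulas over linear time, the power of coalescing is described by one ordinal. Relative to set theory, induction over $\mathbb N$ for coalesced formulas proves everything of rank below $\varepsilon_0$. No FOL prover that is sound for all interpretations of the fresh symbols proves more. The rank also determines the necessary nesting of $\Box$, to within one more than the depth of the formula being proved.

These results concern the calculus of Section 3. It applies $\bigcirc$ and $\Box$ to arbitrary formulas, and so is more liberal than the concrete syntax of TLA⁺. We have not treated quantification over flexible variables. Nor have we characterized the derivable formulas with infinite quantifiers around modalities, such as fairness for infinitely many processes. Corollary 15 shows that even the Barcan formula falls outside the derivable ones.
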